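# Potential or universality: a dichotomy for the matrix dynamics of online linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract—** Online linear discriminant analysis (OLDA) rests on a family of cubic matrix dynamics with a parameter $\alpha$. Its inventors asked whether these dynamics come from potential functions. The question is settled here for every $\alpha<1$ and every number $L$ of features. A potential exists for all data exactly when $L=1$, $\alpha=0$ or $\alpha=1/2$. In every other case, already with two features, the dynamics is universal: any smooth self-map of a cube of any dimension is approximated, with its derivatives, by the return map of a trapping region. Strange attractors therefore occur on open sets of data. On them the normalization constraint holds to any prescribed accuracy, while Fisher's ratio is an arbitrarily small fraction of its optimum.

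## I. Introduction

Linear discriminant analysis (LDA) leads to a generalized eigenvalue problem for two $N\times N$ matrices. Hiraoka, Hidai, Mizoguchi, Mishima and Yoshizawa [1] proposed a one-parameter family of learning rules which attack this problem online and store neither matrix (see also [2]). For $0<\alpha<1$ they showed that wrong stable fixed points lie far from the origin compared with the solutions. They found potentials for $\alpha=0$ and $\alpha=1/2$, and left the other values open. The question matters because a list of fixed points says nothing about convergence until recurrent motion is excluded.

Earlier results suggest a positive answer. Oja's flow for principal component analysis [3] belongs to the family, and it converges globally [4][5]. The case $\alpha=0$ is also the mean dynamics of the stochastic generalized Hebbian algorithm, analyzed in [6] for one feature and commuting matrices. Limit cycles have been found in a different model, with adaptive lateral connections [7].

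We show that the answer is negative in a strong sense. With two or more features, every $\alpha<1$ other than the two known values can imitate an arbitrary dynamical system.

Realization theorems of this kind are known for competing species [8], parabolic equations [9], Hopfield networks [10] and learning in games [11], and we take the viewpoint from these works. Those systems have an adjustable nonlinearity or an arbitrary nonsymmetric interaction matrix. Here the only freedom is a pair of positive definite matrices, and the nonlinearity acts only through two Gram matrices, which may be $2\times2$. The classical tools we use are Tikhonov's singular perturbation argument [12] and approximation by ridge functions [13].

## II. Matrix dynamics and potentials

The *data* are the between-class and within-class variance matrices $B$ and $W$, both positive definite. For an $N\times L$ matrix $A$, put

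$$J_B=A^TBA,\qquad J_W=A^TWA,\qquad \beta=1-\alpha,\qquad P=I-\alpha J_W .$$

LDA maximizes Fisher's ratio

$$\Phi(A)=\det J_B/\det J_W \tag{1}$$

under the normalization $J_W=I$. The dynamics of [1] is

$$\dot A=BAP-\beta WAJ_B. \tag{2}$$

We assume $\alpha<1$ throughout. This is the range relevant to LDA: for $\alpha=1$ every normalized matrix is fixed, and for $\alpha>1$ the maximizer is in general unstable even when $L=1$.

The dynamics preserves rank and commutes with right multiplication by orthogonal matrices. It therefore induces a flow on the manifold $\mathcal M=\{AA^T:\operatorname{rank}A=L\}$, in which irrelevant rotations of the features are removed.

By a *potential* we mean a continuous function of matrices of rank $L$ which strictly increases along every nonconstant trajectory. It may depend on the data in any way. A gradient flow for any Riemannian metric has a potential in this sense.

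## III. Main theorems

The first theorem is the easy half. Its cases $\alpha=0,1/2$ use the potentials of [1].

**Theorem 1** *If $L=1$ or $\alpha\in\{0,1/2\}$, then (2) has a potential, and every trajectory of rank $L$ approaches the set of fixed points.*

The second theorem is the main result. Its $C^r$ norms are those induced by the maximum norm.

**Theorem 2** *Suppose that $L\ge2$ and $\alpha\notin\{0,1/2\}$. Let $g:[-1,1]^d\to(-1,1)^d$ be smooth, $r\ge1$ and $\varepsilon>0$. Then there are a dimension $N$, a nonempty open set of data, a number $\sigma\in(0,1)$ and an embedded cube $\mathcal S\subset\mathcal M$ of codimension one, with coordinates*

$$(x,v,\zeta)\in[-1,1]^d\times[-1,1]^{d'}\times[-1,1],$$

*such that the following holds for all these data. The flow is transverse to $\mathcal S$, and every trajectory from $\mathcal S$ returns to its interior. The first return map is*

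$$R(x,v,\zeta)=\bigl(g(x)+E_1,\ E_2,\ (1-\sigma)\zeta+\sigma E_3\bigr),\qquad \|E_i\|_{C^r}<\varepsilon . \tag{3}$$

*At all later times, these trajectories satisfy*

$$\|J_W-I\|_2<\varepsilon,\qquad \Phi(A)<\varepsilon\max\Phi . \tag{4}$$

Thus $x$ follows the prescribed map, while $v$ and $\zeta$ are contracted. We call the union $\mathcal U$ of the forward trajectories from $\mathcal S$ the *trapping region*.

**Theorem 3** *The dynamics (2) has a potential for all $N$ and all data if and only if $L=1$ or $\alpha\in\{0,1/2\}$. In every other case, each of the following occurs in $\mathcal M$ for a nonempty open set of data:*

1. *more than any prescribed number of attracting periodic orbits;*
2. *a uniformly hyperbolic attracting set on which every orbit has a positive Lyapunov exponent.*

*These attractors can be required to satisfy (4).*

By (4), spurious attractors differ from the spurious fixed points of [1]. They can lie arbitrarily close to the constraint surface $J_W=I$, well inside the region $J_W\prec I/\alpha$ when $0<\alpha<1$.

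## IV. Derived clock system

We describe the data for $L=2$. If $K$ is positive and diagonal, $B=K^{1/2}B_0K^{1/2}$ and $W=K^{1/2}W_0K^{1/2}$, then $U=K^{1/2}A$ obeys

$$\dot U=K\,(B_0UP-\beta W_0UJ_B). \tag{5}$$

Hence each row of $U$ can be given its own speed.

For small $a>0$, the implicit function theorem gives numbers $b,w$, tending to $1$ as $a\to0$, such that

$$\alpha w+\beta b=1-a,\qquad \beta(w-b)(2b+a)=ab. \tag{6}$$

Put

$$c=a+\beta b,\qquad \kappa=\frac{\alpha a+\beta b}{\beta a+\beta b},\qquad Z=\operatorname{diag}(1,-1).$$

For small $a$ we have $0<\kappa<2$. Moreover $\kappa\ne1$, because $\alpha\ne1/2$.

Take positive numbers $\Lambda,k_S,k_X$, finitely many triples $(\nu_k,p_k,q_k)\in(2,\infty)\times\mathbf R^2\times\mathbf R^m$, and small parameters $0<\delta\ll\gamma\ll1$. The diagonal blocks are as follows.

| Block of $U$ | Size | Block of $W_0$ | Block of $B_0$ | Speed |
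|---|---|---|---|---|
| $S$ | $2\times2$ | $W_S=wI-\gamma Z/\alpha$ | $B_S=bI+\gamma Z/\beta$ | $\delta^2k_S$ |
| $u^T$ | $1\times2$ | $1$ | $1$ | $1$ |
| $\delta^{1/2}\gamma^{1/4}X$ | $m\times2$ | $I$ | $\Lambda I$ | $\delta\gamma^{1/2}k_X$ |
| $(\delta\gamma)^{1/2}y_k^T$ | $1\times2$ | $1$ | $\lambda_k=1-\frac ac\left(1+\frac{\gamma\nu_k}c\right)$ | $1$ |

The only other nonzero blocks are in $B_0$. They are $(\delta\gamma)^{1/2}p_k^T$ between $y_k$ and $S$, $\gamma^{1/4}q_k^T$ between $y_k$ and $X$, and their transposes. Both matrices are positive definite for small $\gamma$.

Since $\alpha W_S+\beta B_S=(1-a)I$, the row $u$ quickly approaches a circle and then moves slowly along it, like the hand of a clock. Write

$$n=(\cos\theta,\sin\theta)^T,\quad e=n',\quad u=|u|e,\quad \rho=\cos2\theta,\quad V=nn^T-ee^T,$$

where a prime denotes $d/d\theta$. For a $2\times2$ matrix function $\Sigma(\rho)$ with derivative $\Sigma_\rho$, define

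$$\mathcal D\Sigma=e^T\Sigma n+n^T\Sigma e+\kappa\rho'\,n^T\Sigma_\rho n .$$

Let $\delta z$ be the traceless part of $SS^T$, and put $h_k=p_k+X^Tq_k$. Up to constant rescalings, the slow motion is

$$\begin{aligned}
\dot\theta&=n^Tze+\sum_k\mathcal D\frac{h_kh_k^T}{\rho+\nu_k},&\qquad \dot z&=k_SV,\\
\dot X&=2k_X\sum_k\frac{q_kh_k^T}{\rho+\nu_k}\,nn^T,& \dot T&=k_S
\end{aligned} \tag{7}$$

(lemma 2). The variable $T$ only records elapsed time. By the choice of the triples, (7) approximates every system

$$\begin{aligned}
\dot\theta&=\omega(\theta)+n^Tze+\langle\ell,X\rangle,&\qquad \dot z&=k_SV,\\
\dot X&=k_X\,\Xi(\rho)\,nn^T,& \dot T&=k_S
\end{aligned} \tag{8}$$

(lemma 3). Here $\langle\ell,X\rangle=\operatorname{Tr}\ell^TX$, the $m\times2$ matrix $\Xi$ is any smooth function of $\rho$, and

$$\ell=\kappa\rho'\,\Xi_\rho\,nn^T+\Xi\,(ne^T+en^T). \tag{9}$$

The function $\omega$ is continuous and $\pi$-periodic, and is subject to one constraint:

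$$\int_0^\pi\mu\,\omega\,d\theta=0,\qquad \mu=|\sin2\theta|^{1/\kappa-1}. \tag{10}$$

By (10), $\omega$ alone cannot keep the clock turning. However, when $\kappa\ne1$, one row of $X$ can act as a pump which does so (lemma 4). The other rows then serve as registers, on which the turning clock executes a program (lemma 5).

The two exceptional parameters fail at different places. The value $\alpha=0$ is excluded by the definition of $W_S$, and $\alpha=1/2$ by the pump.

## V. Consequence for the OLDA algorithm

Let $f(A;B,W)$ denote the right side of (2). Without regularization, the algorithm of [1] is

$$A(t)=A(t-1)+\eta\,f\bigl(A(t-1);\hat B(t),\hat W(t)\bigr). \tag{11}$$

Here $\hat B(t)$ is formed from the running class means, and $\hat W(t)$ is the outer square of the deviation of the new sample from its running class mean. The failure persists for this algorithm under a standard decreasing learning coefficient.

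**Theorem 4** *The data of theorem 2 are realized by bounded, independent, identically distributed samples from $N+1$ classes, with the following property. Start (11) in the trapping region and use $\eta=\eta_0/t$. With probability tending to $1$ as $\eta_0\to0$, the iterates satisfy (4) at every step and do not converge.*

## VI. Discussion

Theorem 2 is a worst-case result. Its data have large dimension, $W$ is badly conditioned, and the trapping region is thin. We do not claim that this region is reached from an initial matrix near $O$, the initialization recommended in [1]. What follows is that a convergence theorem for $L\ge2$ and $\alpha\notin\{0,1/2\}$ must restrict the data or the initial matrix. Excluding sets of measure zero is not enough, since the failure is open in both.

It remains open whether a small initial matrix, or a bound on the condition number of $W$, restores convergence. We have also not explained the dependence of the admissible learning coefficient on $\alpha$ which was observed in [1]. Those experiments favor positive $\alpha$. In the interval $0<\alpha<1$, theorem 3 singles out $\alpha=1/2$ as the only choice which excludes recurrent motion for all data.

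## VII. Conclusion

For $\alpha<1$, the OLDA family has no intermediate behavior. If $L=1$ or $\alpha\in\{0,1/2\}$, it has a potential. Otherwise it robustly approximates every smooth map, and it has periodic and strange attractors which are nearly normalized but far from optimal.

## Appendix: Proofs of theorems

**Proof of theorem 1:** Trajectories are bounded, because $\frac d{dt}\operatorname{Tr}A^TA=2\operatorname{Tr}J_B(I-J_W)$ is negative for large $A$.

For $\alpha=1/2$ we have $\dot A=\frac12\nabla\phi$ with $\phi=\operatorname{Tr}J_B(I-J_W/2)$. For $\alpha=0$ we have $\dot A=\frac12(\nabla\psi)J_B$ with $\psi=\log\det J_B-\operatorname{Tr}J_W$. In the latter case, the increase of $\psi$ keeps $J_B$ uniformly positive definite.

For $L=1$ and $\alpha\ne0$, the continuous function $\psi_\alpha=J_B\operatorname{sgn}(P)|P|^{\beta/\alpha}$ satisfies $\nabla\psi_\alpha=2|P|^{\beta/\alpha-1}\dot A$ where $P\neq0$. The value $P=0$ occurs only if $\alpha>0$. It is crossed instantly, since there $\dot P=2\alpha\beta J_B|WA|^2>0$.

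LaSalle's invariance principle completes the proof in each case. ■

From now on $\alpha\notin\{0,1/2\}$. Whenever $\dot\theta>0$, we may take $\theta$ as the independent variable. Convergence of maps means $C^r$ convergence on the compact set of initial values under consideration.

**Lemma 1** *Consider*

$$x'=f(x,\theta)+f_\delta(x,v,\theta),\qquad \delta v'=H(x,\theta)v+h_\delta(x,v,\theta).$$

*Suppose that all functions are smooth, that the eigenvalues of $H$ have negative real parts, and that $f_\delta,h_\delta\to0$ with all $(x,v)$-derivatives, uniformly on compact sets, as $\delta\to0$. Suppose that $x'=f$ has a time-$2\pi$ map $R_0$ on a compact set. Then, for initial $x$ in this set and bounded initial $v$, the solutions stay bounded and their $x$-components converge uniformly. The time-$2\pi$ map converges to $(x,v)\mapsto(R_0(x),0)$.*

Proof: Let $Q(x,\theta)\succ0$ solve $H^TQ+QH=-I$, and put $E=v^TQv$. As long as the solution stays in a fixed compact set, $\delta E'\le-c_1E+o(1)$ with $c_1>0$. Together with Gronwall's inequality for $x$, this confines the solution and proves uniform convergence.

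After its variational equations are adjoined, the system has the same form. The new matrix $H$ is block triangular, with two copies of the old one on the diagonal. Induction gives convergence of all derivatives. ■

**Lemma 2** *Suppose that the solutions of (7) starting at $\theta=0$ from a compact set of $(X,z)$ reach $\theta=2\pi$ with $\dot\theta>0$. Let $R_0(X,z)$ be the final value and $\Delta T(X,z)$ the increase of $T$. Then, for the data of section IV with constant rescalings of $(p_k,q_k),k_S,k_X$, there are coordinates $(\theta,X,z,v,\zeta)$ in $\mathcal M$ in which the return map to $\theta=0$ is*

$$(X,z,v,\zeta)\mapsto\bigl(R_0+o(1),\ o(1),\ \zeta-\delta\,[c_*\Delta T\,\zeta+o(1)]\bigr).$$

*Here $v,\zeta$ range over unit cubes, $c_*>0$ depends only on $\alpha$ and $a$, and the limits are $\delta\to0$ followed by $\gamma\to0$. Along the trajectories, $J_W=wI+aee^T+o(1)$ and $J_B=bI+aee^T+o(1)$.*

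Proof: *Equations and coordinates.* In this proof put $h_k=S^Tp_k+X^Tq_k$. The definitions give

$$\begin{aligned}
J_W&=S^TW_SS+uu^T+\delta\Bigl[\sqrt\gamma\,X^TX+\gamma\sum y_ky_k^T\Bigr],\\
J_B&=S^TB_SS+uu^T+\delta\Bigl[\sqrt\gamma\,\Lambda X^TX+\gamma\sum(\lambda_ky_ky_k^T+y_kh_k^T+h_ky_k^T)\Bigr].
\end{aligned}$$

Equation (5) reads

$$\begin{aligned}
\dot u&=(P-\beta J_B)u,\\
\dot y_k&=Ph_k-M_ky_k,\qquad M_k=\beta J_B-\lambda_kP,\\
\dot X&=\delta k_X\Bigl[\sqrt\gamma\,X(\Lambda P-\beta J_B)+\gamma\sum q_ky_k^TP\Bigr],\\
\dot S&=\delta^2k_S\bigl[B_SSP-\beta W_SSJ_B+O(\delta)\bigr].
\end{aligned}$$

A point of $\mathcal M$ with invertible $S$ has a unique representative with $S$ symmetric and positive definite. Using this representative adds a term $U\Omega$ to (5), where $\Omega$ is skew and $O(\delta^2)$. The term does not affect $SS^T=S^2$, and it vanishes in all the other limits below. Put

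$$D_1=a(\alpha B_S+\beta W_S),\qquad D_0=\beta(W_S-B_S)(B_S+aI).$$

Describe $S^2$ by its traceless part $\delta z$ and by

$$s=\operatorname{Tr}(D_1^{-1}S^2)/\operatorname{Tr}D_1^{-1}=1+\gamma^{3/2}\zeta .$$

*Fast variables.* At $\delta=0$ we have $S^2=sI$, and only $|u|^2$ and the $y_k$ move. The former has the stable equilibrium $a_s=1-(1-a)s$, at which

$$\beta J_B=s(\beta bI+\gamma Z)+\beta a_see^T,\qquad P=\beta J_B+a_snn^T .$$

Thus $M_k=(1-\lambda_k)P-a_snn^T$. In the basis $(n,e)$, up to errors $O(\gamma^{3/2})$,

$$P=\begin{pmatrix}c+\gamma\rho&\gamma\rho'/2\\ \gamma\rho'/2&\beta(a+b)+O(\gamma)\end{pmatrix},\qquad
M_k=\frac ac\begin{pmatrix}\gamma(\rho+\nu_k)&\gamma\rho'/2\\ \gamma\rho'/2&\beta(a+b)+O(\gamma)\end{pmatrix}.$$

Hence $M_k\succ0$ for small $\gamma$. The Jacobian of the fast equations is block triangular, with stable diagonal blocks $-2a_s$ and $-M_k$.

Denote components in this basis by subscripts, and put $\chi_k=h_{kn}/(\rho+\nu_k)$. Regard $M_ky_k=Ph_k$ as a linear system for $(\gamma y_{kn},y_{ke})$. It is smooth in $\sqrt\gamma$ and invertible at $\gamma=0$. Therefore, with all derivatives in the slow variables,

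$$\gamma y_{kn}\to\frac{c^2}a\chi_k,\qquad y_{ke}\to\frac ca h_{ke}-\frac{c^2\rho'\chi_k}{2a\beta(a+b)}. \tag{12}$$

*The variables $\theta$ and $X$.* We have $\dot\theta=n^T(\alpha J_W+\beta J_B)e+O(\delta^2)$. At the fast equilibrium, $\dot\theta/\delta$ therefore has the limit

$$(1-a)n^Tze+O(\sqrt\gamma)+\gamma\sum\bigl[(\alpha+\beta\lambda_k)y_{kn}y_{ke}+\beta(y_{kn}h_{ke}+y_{ke}h_{kn})\bigr]$$

as $\delta\to0$. Now let $\gamma\to0$. Then $\alpha+\beta\lambda_k\to(\alpha a+\beta b)/c$, and (12) gives

$$\begin{aligned}
\dot\theta/\delta&\to(1-a)n^Tze+\frac{c^3}{2a^2}\sum\bigl(2\chi_kh_{ke}-\kappa\rho'\chi_k^2\bigr),\\
\dot X/\delta&\to\frac{c^3}ak_X\sum q_k\chi_kn^T .
\end{aligned} \tag{13}$$

The summand in the first line is $\mathcal D[h_kh_k^T/(\rho+\nu_k)]$.

*The variables $z$ and $\zeta$.* At the fast equilibrium,

$$\tfrac d{dt}S^2=\delta^2k_S\bigl(F+F^T+O(\delta)\bigr),\qquad F=s(B_SP-\beta W_SJ_B).$$

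For $s=1$ we get $F=D_1nn^T-D_0$. For $\gamma=0$, (6) says that $D_1=2D_0$. Hence

$$\dot z/\delta\to a(\alpha b+\beta w)k_SV. \tag{14}$$

Still for $s=1$, the quantity $\operatorname{Tr}(D_1^{-1}F)=1-\operatorname{Tr}(D_1^{-1}D_0)$ is even in $\gamma$ and vanishes at $\gamma=0$. So it is $O(\gamma^2)$. For $\gamma=0$ and general $s$,

$$\operatorname{Tr}F=s\bigl[\beta(b-w)(2sb+a_s)+ba_s\bigr].$$

Its derivative at $s=1$ is $-c_2$, where $c_2=b(1-a)+\beta(w-b)(2b+a-1)$. This is positive for small $a$. Taylor expansion in $s-1=\gamma^{3/2}\zeta$ now gives

$$\dot\zeta/\delta^2\to-c_2k_S\zeta. \tag{15}$$

*Conclusion.* The positive constants in (13) and (14) can be absorbed in $z$, $k_S$, $k_X$ and a common factor of all $(p_k,q_k)$. The result is (7).

Fix a small $\gamma$. Write the deviation of $(|u|^2,y_1,y_2,\dots)$ from the fast equilibrium as $\sqrt\delta\,v$. Write $\zeta=\zeta_0+\delta\zeta_1$, with $\zeta_0$ constant and $\zeta_1=0$ initially. With $\theta$ as time, the equations have the form of lemma 1. The slow variables are $(X,z,\zeta_0,\zeta_1)$, and the remainders are $O(\sqrt\delta)$. Apply that lemma, and then let $\gamma\to0$ using (13)–(15). ■

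**Lemma 3** *Every system (8) satisfying (10) is a limit of systems (7). The right sides are polynomials of degree at most two in $(X,z)$, and their coefficients converge uniformly in $\theta$.*

Proof: The functions $1/(\rho+\nu)$, $\nu>2$, span a dense subspace of $C^1[-1,1]$. Indeed, differentiation in $\nu$ puts all positive powers of $1/(\rho+3)$ in their closed span, and Weierstrass' theorem applies.

Put $\tau(\nu,Q)=\mathcal D[Q/(\rho+\nu)]$. Let $\mathcal C$ be the uniformly closed convex cone generated by these functions for $\nu>2$ and $Q\succeq0$. We claim that $\mathcal C$ consists of all continuous $\pi$-periodic functions satisfying (10).

For $t>0$, the matrix $Q_t=Z+2I+(2/\kappa-1)tI$ is positive definite. Direct calculation gives

$$t^{-1/2}\tau(2+t,Q_t)=(1-\kappa)\rho'\,\frac{\rho+2-t}{\sqrt t\,(\rho+2+t)^2}=(1-\kappa)\rho'\,\frac{\partial}{\partial t}\frac{2\sqrt t}{\rho+2+t}.$$

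The integral over $0<t<\infty$ converges uniformly in $\theta$ and equals zero.

Let $Q$ be any symmetric matrix and $t_0>0$. If $f\ge0$ is a sufficiently small bump function near $t_0$, then $t^{-1/2}Q_t+f(t)Q\succeq0$. Hence $\int f(t)\tau(2+t,Q)\,dt\in\mathcal C$. Normalizing and shrinking the bump gives $\tau(2+t_0,Q)\in\mathcal C$. Thus $\mathcal C$ is the closure of the space of all $\mathcal D\Sigma$ with $\Sigma$ symmetric and polynomial in $\rho$.

Diagonal $\Sigma$ give odd functions of $\theta$, which satisfy (10). Already $\Sigma=f(\rho)I$ gives all odd trigonometric polynomials in $2\theta$. An off-diagonal $\Sigma$ with entry $f(\rho)$ gives

$$\mathcal D\Sigma=2\rho f-2\kappa(1-\rho^2)f_\rho=\kappa\mu^{-1}(\mu f\sin2\theta)'.$$

This satisfies (10), because $\mu\sin2\theta$ vanishes at multiples of $\pi/2$. For $f=\rho^j$ it is a polynomial in $\rho$ of degree exactly $j+1$. We therefore obtain every polynomial in $\rho$ satisfying (10). Since $\mu$ is integrable, the claim follows.

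Now approximate $\Xi$ in $C^1$ by a sum $2\sum q_kp_k^T/(\rho+\nu_k)$. Replace $(p_k,q_k)$ by $(Hp_k,q_k/H)$ with $H$ large. The terms of (7) which are bilinear in $(p_k,q_k)$ do not change, and they approximate the terms of (8) containing $\Xi$. The terms quadratic in $q_k$ become arbitrarily small.

There remains the term $\tilde\omega=H^2\sum\tau(\nu_k,p_kp_k^T)$ in $\dot\theta$. By the claim, $\omega-\tilde\omega\in\mathcal C$. We approximate this difference by adding further triples with $q_k=0$. ■

**Lemma 4** *Let $\mathcal I_0=[-\pi/24,\pi/24]$. There are smooth $1\times2$ functions $\Xi_1(\rho)$ and $X_1(\theta)$, which as functions of $\theta$ modulo $\pi$ have compact support in the interior of $\mathcal I_0\setminus\{0\}$, and a continuous $\Omega_1>0$ on $\mathcal I_0$, such that*

$$X_1'=\Xi_1nn^T/\Omega_1,\qquad \int_{\mathcal I_0}\mu\langle\ell_1,X_1\rangle\,d\theta>\max\Omega_1\cdot\int_0^\pi\mu\,d\theta. \tag{16}$$

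*Here $\ell_1$ is obtained from $\Xi_1$ by (9).*

Proof: It suffices to make the left integral positive, since $\Xi_1$ and $X_1$ can then be multiplied by a common large constant.

Let a star denote evaluation at $-\theta$, and put $\xi=\Xi_1n$. Since $\rho$ is even, $\xi^*=\Xi_1n^*$. The vectors $n,n^*$ are independent on $\mathcal I_0\setminus\{0\}$. So every smooth $\xi$ with the required support comes from some $\Xi_1$. From

$$e=\frac{n\cos2\theta-n^*}{\sin2\theta},\qquad \kappa\mu'=2(1-\kappa)\mu\cot2\theta$$

and (9), we obtain

$$\mu\ell_1^T=\kappa(\mu\xi n)'+(\kappa-1)\frac{\mu}{\sin2\theta}(\xi^*n+\xi n^*).$$

For a smooth function $\varphi$ with the required support, put

$$X_1^T=\varphi e-\varphi'n,\qquad \xi=-\Omega_1(\varphi+\varphi'').$$

Then the differential equation in (16) holds. Integration by parts gives

$$\int\mu\langle\ell_1,X_1\rangle=-\kappa\int\frac{\mu\xi^2}{\Omega_1}+(\kappa-1)\int\frac{\mu}{\sin2\theta}\,X_1(\xi^*n+\xi n^*). \tag{17}$$

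Take a nonzero smooth $\varphi_0$ supported in a compact interval $\mathcal J\subset(0,\pi/24)$, and put

$$\varphi_1=\mu\varphi_0'/\sin2\theta,\qquad \varphi_2=(\kappa-1)(\varphi_1+\varphi_1'').$$

Then $\varphi_2\not\equiv0$, because $\kappa\neq1$ and $\varphi_1$ is nonzero with compact support.

On $\mathcal J$ set $\varphi=\varphi_0$ and $\Omega_1=t$. On $-\mathcal J$ set $\varphi=t\varphi_2^*$ and $\Omega_1=1/t$. Elsewhere set $\varphi=0$, and extend $\Omega_1$ positively. As $t\to0$, every term of (17) is $O(t)$ except the term $X_1\xi^*n$ on $\mathcal J$. That term contributes

$$(\kappa-1)\int\varphi_1(\varphi_2+\varphi_2'')=\int\varphi_2^2>0 .$$

■

**Lemma 5** *Let $G:\mathbf R^d\to\mathbf R^d$ be smooth and $m=2d+4$. There are linear coordinates $(x,\tilde v)$ on the space of $(X,z)$ with the following property. For every compact set of initial values, there are $T_0>0$ and a sequence of systems (8), satisfying (10), in which $\dot\theta>0$ from $\theta=0$ to $\theta=\pi$ and the resulting maps converge to*

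$$(x,\tilde v,T)\mapsto(G(x),0,T+T_0). \tag{18}$$

Proof: A *pulse* at the phase $\vartheta$ is the flow, for a finite positive duration, of the vector field

$$(\dot X,\dot z,\dot T)=\frac{(fn^T,\ V,\ 1)}{\bar\omega+l^TXn+n^Tze},\qquad f,l\in\mathbf R^m,\quad\bar\omega\in\mathbf R. \tag{19}$$

Here $n,e,V$ are frozen at $\vartheta$. The denominator must be positive along the trajectories concerned.

A *program* is a finite composition of pulses with nondecreasing phases in $(\pi/24,23\pi/24)\setminus\{\pi/2\}$, no two of which add up to $\pi$. We first approximate (18) by programs, and then realize programs by (8).

*Step 1: instructions.* Fix a phase and write $\xi=Xn$, $\tau=n^Tze$. By the Lie–Trotter product formula, pulses at this phase approximate the flow of any positive combination of fields (19), and of any $C^{r+1}$ limit of such combinations. Replacing $f$ by $Hf$, dividing the field by $H$ and letting $H\to\infty$ removes its $(z,T)$-components.

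On a given compact set, consider the functions $1/(\bar\omega+l^T\xi+\tau)$ with $\bar\omega$ large. Expansion in $1/\bar\omega$ shows that their closed span contains all powers $(l^T\xi+\tau)^j$. As $l$ varies, these span all polynomials in $(\xi,\tau)$. The sign of $f$ is free. So we can approximate the flow of any smooth equation $\dot\xi=F(\xi,\tau)$, with $Xe,z,T$ fixed. In particular we have two instructions.

- **Add:** add to some entries of $\xi$ any smooth function of $\tau$ and the other entries.
- **Scale:** multiply some entries of $\xi$ by a positive constant, or, in the limit, by zero.

Next take $f=0$, $\bar\omega=0$, $l^T\xi=H\xi_i$ and duration $H$ in (19). As $H\to\infty$ we get a third instruction, valid where $\xi_i>0$.

- **Wait:** add $(V,1)/\xi_i$ to $(z,T)$.

Any set of rows of $X$ can be *cleared*, that is, set to zero, at three phases $\theta_1<\theta_2<\theta_3<\theta_1+\pi/2$. Scaling by zero at $\theta_1$ makes these rows parallel to $e(\theta_1)$. Scaling by $\cot(\theta_2-\theta_1)\cot(\theta_3-\theta_2)>0$ at $\theta_2$ makes them parallel to $n(\theta_3)$. Scaling by zero at $\theta_3$ removes them.

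A number $h$ added to a cleared row at the phase $\vartheta$ is stored as $h\,n(\vartheta)^T$. It can be read at every later phase $\theta$ with $\cos(\theta-\vartheta)\ne0$.

*Step 2: the program.* Divide $X$ into $d$ data rows $X_D$, $d$ copy rows, two sensor rows, a timer row and a pump row. Fix $\vartheta_1<\vartheta_2<\vartheta_3$ in $(\pi/24,\pi/12)$. Put $x=X_Dn(\vartheta_1)$. Let $\tilde v$ consist of $X_De(\vartheta_3)$, the other rows, and $z$. Perform the following operations.

1. Before $\vartheta_1$, clear all rows except the data rows.
2. At $\vartheta_1$, store $G(x)$ in the copy rows and $\tau$ in the first sensor. At $\vartheta_2$, store $\tau$ in the second sensor. These two readings determine $z$.
3. Clear the data rows. At $\vartheta_3$, read the copy rows and store $G(x)/\cos(\vartheta_3-\vartheta_1)$ in the data rows.
4. Let $V_1,V_2,V_3$ be the values of $V$ at $\pi/4$, $7\pi/12$, $11\pi/12$. Put $t_i=(T_0-\langle z,V_i\rangle)/3$, where $z$ is the stored value and $T_0$ is so large that all $t_i>0$. At the $i$-th of these phases, read the sensors, set the timer entry of $\xi$ to $1/t_i$, and wait.
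5. After $11\pi/12$, clear all rows except the data rows. Choose phases which do not add up to $\pi$ with any earlier one.

We have $\sum V_i=0$ and $\sum\langle z,V_i\rangle V_i=3z$. So operation 4 sends $z$ to $0$ and increases $T$ by $T_0$. The composition is exactly (18). Approximating each instruction on a compact neighborhood of the set where it is used gives programs converging to (18).

*Step 3: realization.* Fix a program. Let its $i$-th pulse have parameters $\bar\omega_i,l_i,f_i$, duration $s_i$ and frozen vector $n_i$. Take $k_S$ large and $k_X=k_S^{3/2}$.

Assign to the pulses disjoint closed intervals $\mathcal I_i=[\theta_i,\theta_i+s_i/k_S]$, in order and within $O(1/k_S)$ of their phases. The function $\rho$ is a diffeomorphism on each of them. Their images under $\rho$ are disjoint from one another and from $\rho(\mathcal I_0)$. We may therefore prescribe

$$\omega_0=\bar\omega_i,\qquad \Xi_0=\bigl[k_S^{-1/2}f_i+\kappa^{-1}(\theta-\theta_i)l_i\bigr]n_i^T\qquad\text{on }\mathcal I_i .$$

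There $\ell_0=l_in_i^T+O(k_S^{-1/2})$ and $k_X\Xi_0nn^T/k_S=f_in_i^T+O(k_S^{-1/2})$. In the time $k_S(\theta-\theta_i)$, system (8) with these coefficients converges to the $i$-th pulse as $k_S\to\infty$.

We work modulo $\pi$, and call the intervals between $\mathcal I_0,\mathcal I_1,\dots$ *gaps*. Extend $\Xi_0$ smoothly and $\omega_0$ continuously, with both zero on $\mathcal I_0$. Adjust $\omega_0$ inside a gap so that it satisfies (10).

Place $\Xi_1$ and $X_1$ of lemma 4 in the pump row. Extend $\Omega_1$ continuously, without increasing its maximum, so that it vanishes on the pulse intervals and is positive elsewhere. By (16), we can then increase it inside a gap until $\int\mu\Omega_1=\int\mu\langle\ell_1,X_1\rangle$. For $H>0$ put

$$\omega=\omega_0+H\bigl(\Omega_1-\langle\ell_1,X_1\rangle\bigr),\qquad \Xi=\Xi_0+Hk_X^{-1/2}\,\Xi_1 .$$

Then (10) holds. Substitute $X=k_X^{1/2}X_1+\tilde X$, so that $\tilde X=X$ at $\theta=0,\pi$ and outside $\mathcal I_0$. This gives

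$$\dot\theta=\omega_0+n^Tze+\langle\ell_0,\tilde X\rangle+H\bigl(\Omega_1+k_X^{-1/2}\langle\ell_1,\tilde X\rangle\bigr).$$

Let $H\to\infty$, and afterwards $k_S\to\infty$. On the pulse intervals $H$ plays no role.

In the gaps, $\dot\theta$ tends to infinity pointwise, and its derivatives in the state do not depend on $H$. It is also bounded below by a positive constant for large $H$. Near the pulse intervals this holds by continuity, since the denominators (19) are positive. By dominated convergence, the maps across the gaps tend to the identity.

On $\mathcal I_0$, only the pump row moves in the limit $H\to\infty$. It obeys

$$\tilde X'=k_X^{1/2}\,\Xi_1nn^T\left[\frac1{\Omega_1+k_X^{-1/2}\langle\ell_1,\tilde X\rangle}-\frac1{\Omega_1}\right].$$

As $k_S\to\infty$, this tends to the linear equation $\tilde X'=-\Xi_1nn^T\langle\ell_1,\tilde X\rangle/\Omega_1^2$. In particular $\tilde X$ stays bounded and $\dot\theta>0$.

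The limit of the half turn is therefore the program, preceded and followed by linear maps of the pump row. These maps do not depend on the program, so the first can be allowed for when choosing the compact set in step 2. Neither changes (18), which ignores the pump row and sets it to zero. ■

**Proof of theorem 2:** We may assume that $\varepsilon$ is less than $1$ and less than the distance from the image of $g$ to the boundary of the cube. Then (3) implies return to the interior.

*Two features.* Choose $a$ so small that the preceding requirements hold and

$$\|wI+aee^T-I\|_2<\varepsilon,\qquad \frac{b(a+b)}{w(a+w)}<2 .$$

Choose $\Lambda^2>2/\varepsilon$. Extend $g$ smoothly to $\mathbf R^d$. Take a smooth map $G$ of $\mathbf R^{d+1}$ such that $G(x,j)=(g(x),4)$ for $|j|\le2$ and $G(x,j)=(x,0)$ for $|j-4|\le1$.

Apply lemma 5 to $G$ on a large cube. System (8) is $\pi$-periodic in $\theta$. Hence, for $|j|\le1$, its full turn approximates

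$$(x,j,\tilde v,T)\mapsto(g(x),0,0,T+2T_0).$$

By lemma 3, the same holds for a system (7). Fix this system and apply lemma 2, choosing first $\gamma$ and then $\delta$ small. Include $j$ and $\tilde v$ among the coordinates $v$. We obtain (3) with $\sigma=2c_*T_0\delta$. Since $\dot\theta>0$, the section is transverse and the return is the first one.

Lemma 2 also gives $\|J_W-I\|_2<\varepsilon$ and $\Phi<2$ along the trajectories. A matrix of rank two supported on two rows of $X$ has $\Phi=\Lambda^2$. This proves (4).

*More features.* Denote the data just fixed by $B_2,W_2$. Append $L-2$ coordinates, with

$$W=\operatorname{diag}(W_2,kI),\qquad B=\operatorname{diag}(B_2,\lambda kI),$$

where $k,\lambda>0$. The matrix $\Pi=AA^T$ satisfies

$$\dot\Pi=\mathcal N\Pi+\Pi\mathcal N^T,\qquad \mathcal N=B-\alpha B\Pi W-\beta W\Pi B .$$

As coordinates use the blocks $C=\Pi_{12}$ and $E=k\Pi_{22}-I$, and the rank-two Schur complement $\Pi_2=\Pi_{11}-C\Pi_{22}^{-1}C^T$.

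The vector field is linear in $B$, so it has the form $f_0+\lambda f_1$. On the manifold $C=0$, $E=0$, the field $f_0$ is tangent and equals the two-feature dynamics, while $f_1$ vanishes. The field $f_1$ corresponds to

$$\mathcal N_1=\begin{pmatrix}0&-\beta kW_2C\\-\alpha kC^TW_2&-kE\end{pmatrix}.$$

To first order in $(C,E)$ it is therefore

$$\dot\Pi_2=0,\qquad \dot C=-(\beta I+\alpha k\Pi_2)W_2C,\qquad \dot E=-2kE .$$

For small $k$, the equations for $(C,E)$ are stable at every $\Pi_2$ near the compact trapping region. Fix such a $k$. Apply lemma 1 with fast variable $\lambda(C,E)$ and small parameter $1/\lambda$, and add this variable to $v$. Since $\sigma$ is already fixed, (3) holds for large $\lambda$.

As $\lambda\to\infty$, the additional eigenvalues of $J_W$ tend to $1$, and $\Phi/\lambda^{L-2}$ tends to its two-feature value. Also $\max\Phi\ge\lambda^{L-2}\Lambda^2$. Hence (4) persists.

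*Openness.* All the conclusions follow from strict inequalities on a compact family of transverse trajectory segments. They therefore persist under small changes of $(B,W)$. ■

**Proof of theorem 3:** By theorem 1, it remains to treat $L\ge2$ and $\alpha\notin\{0,1/2\}$.

Take any finite number of disjoint small cubes in $(-1,1)^d$, and let $g$ map each cube to its center. For small $\varepsilon$, (3) maps the part of $\mathcal S$ over each cube into its own interior. It is a contraction there in the maximum norm. This gives statement 1.

Over a periodic orbit in $\mathcal M$ we have $A(t_0)=A(0)Q$ with $t_0>0$ and $Q$ orthogonal. Some arbitrarily large powers of $Q$ approach $I$. So the nonconstant trajectory $A(t)$ returns arbitrarily close to $A(0)$ at arbitrarily late times. No potential can exist.

For statement 2, take $d=2$. Let $g$ be $(\varphi,\varrho)\mapsto(2\varphi,1/2)$ in polar coordinates on the annulus $1/4\le\varrho\le3/4$, extended smoothly. Then $R$ embeds the part of $\mathcal S$ over the annulus into its own interior.

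Write a tangent vector as $\Delta=(\Delta_1,\Delta_2)$, where $\Delta_1$ is the $\varphi$-component, and let $\tilde\Delta$ be its image. For small $\varepsilon$, (3) gives, in the maximum norm,

$$|\tilde\Delta_1-2\Delta_1|\le\tfrac12|\Delta|,\qquad |\tilde\Delta_2|\le(1-\sigma/2)|\Delta| .$$

Thus the cone $|\Delta_2|\le|\Delta_1|$ is strictly invariant and is expanded by at least $3/2$. The complementary cone is strictly invariant and uniformly expanded under the inverse. These two properties are the cone criterion for uniform hyperbolicity [14, §6.4]. So the maximal invariant set over the annulus is a hyperbolic attracting set. Each of its orbits has a Lyapunov exponent of at least $\log(3/2)$ per return. ■

**Proof of theorem 4:** Take $N+1$ equally likely classes whose means form a simplex with variance matrix $B$. Add bounded centered noise with variance matrix $W$.

The trapping region $\mathcal U$ is compact and contains no fixed point. Let $t_1$ exceed all return times. Then the flow for any time in $[t_1,t_1+1]$ maps $\mathcal U$ into a fixed compact subset of its interior.

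Stop (11) when it leaves a bounded neighborhood of the matrices lying over $\mathcal U$. Its increment is $\eta_0/t$ times the sum of three terms:

- the mean field $f(A(t-1);B,W)$;
- a bounded martingale difference;
- an error due to the running means, of expected norm $O(t^{-1/2})$.

By Doob's and Markov's inequalities, all weighted partial sums of the last two terms have norm at most $\sqrt{\eta_0}$, with probability tending to $1$ as $\eta_0\to0$.

Divide the steps into consecutive blocks, in each of which the learning coefficients add up to a number in $[t_1,t_1+1]$. On the above event, Gronwall's inequality applies to every block starting over $\mathcal U$. It shows that the iterates stay within $O(\sqrt{\eta_0})$ of the solution of (2) with the same starting point, uniformly in the block. For small $\eta_0$ the next block also starts over $\mathcal U$.

By induction the process is never stopped, and the strict inequalities (4) hold at every step. The shadowed trajectory segments have diameters bounded away from zero, so the iterates do not converge. ■
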